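\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb, mathtools}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}
\title{How much can whales lose from rational blockchain censorship?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Jiang, Yeo and Wen showed that a detectability threshold can make the rational censorship attack unprofitable for the largest validators (whales). We determine how strong this deterrent can be. We allow any stake distribution and any detection rule under which censoring fewer or smaller validators is never easier to detect. Let $t\geq1/2$ be the voting power that the attack needs. If arrival times are independent and larger validators are stochastically no slower, the whales jointly lose at most a fraction $\left(\frac{1-t}{1+t}\right)^2$ of their expected reward. This is $1/9$ for $t=1/2$, and it is tight in the original model. For uniform arrivals and $t=1/2$, at least one of the $w$ largest validators loses at most a fraction $1/(4w-2)$, which is tight as $w\to\infty$. For uniform arrivals and small individual stakes, we also construct detection rules that attain the best joint loss and the best loss common to all whales, up to explicit error terms.
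\end{abstract}

\section{Introduction}
In the rational censorship attack of Yeo and Zhang~\cite{yeo}, validators answer a public call in random order. Those who have answered form a coalition once they hold voting power at least $t$. The coalition then ignores everybody else and divides the block rewards in proportion to stake.

Jiang, Yeo and Wen~\cite{jiang} proposed a reason why the attack may fail. Suppose that the coalition needs at least $k$ of the $n$ validators to escape detection, and that the validators are $w$ equal whales and $n-w$ equal minnows. They prove that if $n$ exceeds a bound exponential in $w$, and $k<n$ is large enough, then the whales expect less from the attack than from honest play. The whales thus have a reason to oppose it.

That theorem settles the sign of the effect. Its value as a defence depends on its size, since a small loss is outweighed by any side benefit of censoring. One might hope to enlarge the loss through a better threshold, another stake distribution, or a detection rule that does more than count the excluded validators. In this work, we optimise over all three. We measure the joint loss of the whales, as in~\cite{jiang}, and also the loss of the whale who loses least. The latter, which we call the \emph{deterrence margin}, matters when every whale is needed to block the attack.

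\subsection{Our contributions}
The whales are the $w$ largest validators, and their stakes may differ. A \emph{detector} is a possibly randomised rule under which censoring fewer or smaller validators is never easier to detect (\Cref{def:detector}).

\begin{itemize}
\item (Worst case.) Under any detector, the whales keep at least a fraction $4t/(1+t)^2$ of their joint expected reward, provided that arrival times are independent and larger validators are stochastically no slower (\Cref{thm:cap}). So they lose at most $1/9$ for $t=1/2$, and $1/25$ for $t=2/3$. Both values are attained in the model of~\cite{jiang}. For the rule of~\cite{jiang}, we also find the exact worst case for all $n$ and $k$ with $2t/(1+t)\leq k/n<1$.
\item (Many whales.) For uniform arrivals, we bound the joint loss and the margin of every detector in terms of the stakes (\Cref{thm:instance}). For $t=1/2$ the margin is at most $1/(4w-2)$, and its supremum is $(1+o(1))/(4w)$ (\Cref{cor:w}).
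\item (Optimal detectors.) For uniform arrivals and a small largest stake, both bounds are attained on every stake distribution, up to explicit error terms (\Cref{thm:optimal}). The rule of~\cite{jiang} attains the first, and a new rule attains the second. Without the smallness assumption, some detector makes \emph{every} whale lose, as long as no stake exceeds $1-t$ and some validator is smaller than all whales (\Cref{prop:strict}).
\item (Numerical implications.) For uniform arrivals, $t=1/2$ and the stakes reported in~\cite{jiang}, no detector gives a blocking set of whales a margin above $1.4\%$ in Ethereum or $0.71\%$ in Solana.
\end{itemize}

\subsection{Related work}
\paragraph{Rational censorship.}
The attack and its detectability threshold are due to~\cite{yeo}. The closest work to ours is~\cite{jiang}, from which we take the stopping rule, the whale's gain, and the insight that concavity of the proportional share works against whales. That paper gives no upper bound on the whales' loss. It asks about other stake distributions, and about whales that can move ahead in the arrival order. Our results address the first question, and \Cref{thm:cap} also applies to the second when arrival times are independent.

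\paragraph{Power and weight in voting games.}
Our detectors are complete simple games, for which exchanging two players is a standard argument~\cite{taylor}. Neyman~\cite{neyman} showed that the Shapley--Shubik index approaches the weights when these are small and the quota is not extreme, and Kurz~\cite{kurz} gives error bounds for other indices. Gafni, Lavi and Tennenholtz~\cite{gafni} study the worst-case ratio of the big players' power to their weight. For the Shapley--Shubik index it is at most $2$ in their model and can be arbitrarily close to $0$. That index pays only the pivotal player, so these results do not cover a reward shared by the whole coalition.

\paragraph{Techniques.}
Representing a random order by independent arrival times is classical~\cite{owen,milnor}. So is averaging over the quota to make pivotal probabilities proportional to weights~\cite{mann}. For a coalition of fixed size, the whales' loss is the bias of a ratio estimator~\cite{cochran}. The constant $4t/(1+t)^2$ is the reciprocal of Kantorovich's constant for the interval $[t,1]$~\cite{kantorovich}, although we do not use his inequality.

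\subsection{Organisation}
\Cref{sec:background} sets up the model. \Cref{sec:worst} finds the worst case over all stake distributions, and \Cref{sec:instance} bounds the loss for a given one. \Cref{sec:optimal} constructs the matching detectors. \Cref{sec:numerical} evaluates the bounds on Ethereum and Solana, and \Cref{sec:discussion} discusses what remains open.

\section{Background and notation}\label{sec:background}
\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$, let $\one\{\cdot\}$ be an indicator, and let $\vee$ and $\wedge$ denote maximum and minimum. For $D\subseteq[n]$ we write $v(D)=\sum_{i\in D}v_i$, $D+i=D\cup\{i\}$ and $D-i=D\setminus\{i\}$. Constants in $\Oh(\cdot)$ depend only on $t$.

\subsection{Glossary}
\begin{description}
\item[$t$:] The power threshold, with $1/2\leq t<1$.
\item[$v_i$:] The stakes, with $v_1\geq\dots\geq v_n>0$ and $\sum_iv_i=1$.
\item[$W$, $M$:] The whales $W=[w]$, where $1\leq w<n$, and the minnows $M=[n]\setminus W$.
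\item[$A$:] The whales' fair play value $v(W)$.
\item[$C$, $S$:] The attacking coalition and its power $v(C)$.
\item[$p_i$:] The inclusion probability $\Prob(i\in C)$.
\item[$L_i$, $\Phi$, $\mu$:] Relative loss, whale's gain and deterrence margin (\Cref{def:gain}).
\end{description}

\subsection{Model}
\begin{definition}[Arrivals]
Validator $i$ arrives at time $T_i\in[0,1]$. The times are independent and have continuous distributions. Arrivals are \emph{admissible} if $\Prob(T_i\leq s)\geq\Prob(T_j\leq s)$ for all $s$ and all $i<j$. They are \emph{uniform} if every $T_i$ is uniform on $[0,1]$.
\end{definition}
Uniform arrivals are admissible, and they give the uniformly random order of~\cite{jiang}. We describe a detection rule by the coalitions that are both strong enough to attack and undetected.

\begin{definition}[Detector]\label{def:detector}
A \emph{detector} is a family of subsets of $[n]$, called \emph{safe}, with the following properties.
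\begin{enumerate}
\item[(D1)] $[n]$ is safe, and $v(D)\geq t$ for every safe $D$.
\item[(D2)] Every superset of a safe set is safe.
\item[(D3)] If $D$ is safe, $j\in D$, $i\notin D$ and $i<j$, then $D-j+i$ is safe.
\end{enumerate}
The family may be drawn at random, independently of the arrivals.
\end{definition}
The coalition $C$ is the shortest safe prefix of the arrival order. Let $B_i$ be the set of validators that arrive before $i$. By (D2),
\begin{equation}\label{eq:member}
i\in C\iff B_i\text{ is not safe}.
\end{equation}
The rule of~\cite{jiang} is the \emph{size detector} with parameter $k$, for which $D$ is safe if and only if $v(D)\geq t$ and $|D|\geq k$. Limits on the excluded stake, or on the size of the largest excluded validator, are also detectors.

\begin{definition}[Gain, loss and margin]\label{def:gain}
Let $\rho_i\coloneqq\E[\one\{i\in C\}/S]$, so that validator $i$ expects $v_i\rho_i$ from the attack and $v_i$ from honest play. Define
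\[
L_i\coloneqq1-\rho_i,\qquad\Phi\coloneqq\sum_{i\in W}v_i\rho_i,\qquad\mu\coloneqq\min_{i\in W}L_i.
\]
\end{definition}
In the model of~\cite{jiang}, $\Phi$ is the whale's gain $\Phi(k,t)$ and $A=\alpha w$. Since $\sum_jv_j\rho_j=1$, we have
\begin{equation}\label{eq:pairs}
L_i=\sum_jv_j(\rho_j-\rho_i),\qquad A-\Phi=\sum_{i\in W}\sum_{j\in M}v_iv_j(\rho_j-\rho_i).
\end{equation}

\section{The worst case for whales}\label{sec:worst}
In this section, arrivals are admissible. The only property of the attack that we need, besides $S\geq t$, is that larger validators are included at least as often.

\begin{lemma}\label{lem:inclusion}
$p_1\geq p_2\geq\dots\geq p_n$.
\end{lemma}
\begin{proof}
Fix $i<j$, and condition on the safe family and on all times other than $T_i$ and $T_j$. Let $\chi_i(x,y)$ indicate that $B_i$ is not safe when $T_i=x$ and $T_j=y$. Let $\chi_j(x,y)$ indicate that $B_j$ is not safe when $T_j=x$ and $T_i=y$. The second predecessor set equals the first, or has $i$ in place of $j$. Hence $\chi_j\leq\chi_i$ by (D3). By (D2), $\chi_i$ is non-increasing in $x$ and non-decreasing in $y$. Therefore
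\[
\E[\chi_j(T_j,T_i)]\leq\E[\chi_i(T_j,T_i)]\leq\E[\chi_i(T_i,T_j)],
\]
where the last step applies admissibility to each of the two independent arguments. Now use \eqref{eq:member}.\qed
\end{proof}

Define, for $t\leq p\leq1$,
\[
\psi(p)\coloneqq\frac{p^2}{(1+t)p-t}.
\]
The derivative of $\psi$ has the sign of $(1+t)p-2t$. So $\psi$ decreases up to $p=2t/(1+t)$, where it equals $4t/(1+t)^2$, and increases afterwards.

\begin{proposition}\label{prop:psi}
Let $p\coloneqq\sum_{i\in W}v_ip_i/A$. Then $p\geq\E[S]\geq t$ and $\Phi\geq\psi(p)A$.
\end{proposition}
\begin{proof}
We have $\E[S]=\sum_jv_jp_j$. This is a weighted average of all the $p_j$, whereas $p$ is the corresponding average of the $w$ largest by \Cref{lem:inclusion}. Hence $p\geq\E[S]\geq t$.

Let $\xi\coloneqq v(C\cap W)/A\in[0,1]$, so that $\E[\xi]=p$ and $\Phi/A=\E[\xi/S]$. Since $S\geq t$,
\[
\E[\xi S]=\E[S]-\E[(1-\xi)S]\leq p-t(1-p).
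\]
The Cauchy--Schwarz inequality gives $\E[\xi/S]\geq p^2/\E[\xi S]\geq\psi(p)$.\qed
\end{proof}

The next example turns each step of this proof into an equality.

\begin{proposition}\label{prop:example}
Let $tn<k<n$. Take $n-1$ minnows of stake $\varepsilon=t/k$ and one whale of stake $\alpha=1-(n-1)\varepsilon$. Then $\varepsilon<\alpha\leq1-t$. Under uniform arrivals and the size detector with parameter $k$, we have $\Phi=\psi(k/n)A$.
\end{proposition}
\begin{proof}
We have $\alpha-\varepsilon=1-tn/k>0$, and $\alpha\leq1-t$ because $k\leq n-1$. Any $k$ validators hold at least $t$, so $C$ consists of the first $k$ arrivals. It contains the whale with probability $k/n$, and then $S=t+\alpha-\varepsilon=1+t-tn/k$. The ratio of these two numbers is $\psi(k/n)$.\qed
\end{proof}

\begin{theorem}\label{thm:cap}
For all stakes, all $w$, all detectors and all admissible arrivals,
\[
\Phi\geq\frac{4t}{(1+t)^2}\,A.
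\]
The constant is best possible even for one whale, equal minnows, uniform arrivals and size detectors. Moreover, if $2t/(1+t)\leq k/n<1$, then under the size detector with parameter $k$ the minimum of $\Phi/A$ over all stakes and all $w$ and admissible arrivals is exactly $\psi(k/n)$.
\end{theorem}
\begin{proof}
The inequality follows from \Cref{prop:psi}. For tightness, let $k/n$ tend to $2t/(1+t)$ in \Cref{prop:example}. Equality is attained when $t$ is rational.

Under the size detector, \Cref{lem:inclusion} and Chebyshev's sum inequality give
\[
p\geq\sum_jv_jp_j\geq\frac1n\sum_jp_j=\frac{\E[|C|]}{n}\geq\frac kn.
\]
So $\psi(p)\geq\psi(k/n)$ in the stated range, and \Cref{prop:example} attains this value.\qed
\end{proof}

\begin{remark}
For $t=1/2$, the worst case can be approached without any detectability threshold. Take $k=1$ and stakes $(\frac12-2\gamma,\frac14+\gamma,\frac14+\gamma)$ with $\gamma>0$ small. The coalition always has two members, so $\rho_1=\frac23/(\frac34-\gamma)$ under uniform arrivals. This tends to $8/9$ as $\gamma\to0$.
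\end{remark}

\section{Analysis of a given stake distribution}\label{sec:instance}
From now on, arrivals are uniform. The extremal whale in \Cref{thm:cap} holds more than $(1-t)/2$ of the stake. To treat smaller whales, we compare validators in pairs.

\begin{lemma}\label{lem:swap}
For $i<j$ and $x=v_i-v_j$,
\[
\rho_j-\rho_i\leq\E\left[\one\{j\in C,\ i\notin C\}\,\frac{x}{S(S+x)}\right].
\]
\end{lemma}
\begin{proof}
Exchange $T_i$ and $T_j$, which preserves the law of the arrivals, and mark the resulting objects with primes. Suppose that $j\in C$, so that $B_j$ is not safe. The set $B_i'$ equals $B_j$, or has $j$ in place of $i$. By (D3) it is not safe either, so $i\in C'$.

The first $|C|$ arrivals of the new order form $C$ if $i\in C$, and $C-j+i$ otherwise. Both sets are safe, so $S'\leq S+x\one\{i\notin C\}$. Hence
\[
\frac{\one\{j\in C\}}{S}-\frac{\one\{i\in C'\}}{S'}\leq\one\{j\in C,\ i\notin C\}\left(\frac1S-\frac1{S+x}\right).
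\]
This inequality is trivial when $j\notin C$. Taking expectations proves the lemma.\qed
\end{proof}

Together with \Cref{prop:psi}, this determines the worst case for a single whale of a given size.

\begin{proposition}\label{prop:single}
Let $0<\alpha\leq(1-t)/2$. Over all $n$, all stakes with $v_1=\alpha$ and all detectors,
\[
\sup L_1=\frac{\alpha(1-t-\alpha)}{(1-\alpha)(t+\alpha)}.
\]
\end{proposition}
\begin{proof}
Let $p^*\coloneqq t/(1-\alpha)\leq2t/(1+t)$. The claimed value equals both $(1-p^*)\alpha/(t+\alpha)$ and $1-\psi(p^*)$. By \eqref{eq:pairs} and \Cref{lem:swap},
\[
L_1\leq\E\Big[\one\{1\notin C\}\sum_{j\in C}\frac{v_j}{S}\cdot\frac{\alpha}{t+\alpha}\Big]=(1-p_1)\frac{\alpha}{t+\alpha}.
\]
This proves the upper bound if $p_1\geq p^*$. If $p_1<p^*$, then \Cref{prop:psi} with $w=1$ gives $L_1\leq1-\psi(p_1)\leq1-\psi(p^*)$.

Conversely, take minnows of stake $\varepsilon=(1-\alpha)/(n-1)$ and the size detector with $k=\lceil t/\varepsilon\rceil$. Then $|C|=k$, and $\rho_1=(k/n)/(\alpha+(k-1)\varepsilon)$ tends to $p^*/(t+\alpha)=\psi(p^*)$ as $n\to\infty$.\qed
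\end{proof}

For several whales, we need to bound $\Prob(j\in C,\ i\notin C)$. This can exceed $p_i(1-p_i)$, because the arrival of $j$ may be what shuts $i$ out. However, only one arrival closes the coalition, so the excesses have a bounded sum over $j$.

To make this precise, fix a deterministic detector. For $R\subseteq[n]$, let $\tau_R$ be the first time at which the arrived validators outside $R$ form a safe set, with $\tau_R=1$ if they never do.

\begin{lemma}\label{lem:removal}
For every $R$, we have $\tau_{R+j}\geq\tau_R$ for all $j\notin R$, and
\[
\sum_{j\notin R}\E[\tau_{R+j}-\tau_R]\leq\E[\tau_R].
\]
\end{lemma}
\begin{proof}
Fix $j\notin R$ and condition on all times except $T_j$. Let $b=\tau_{R+j}$, and let $a$ be the value of $\tau_R$ when $T_j=0$. By (D2), $a\leq b$ and $\tau_R=(a\vee T_j)\wedge b$. Integrating over $T_j$,
\[
\E[b-\tau_R]=a(b-a)+\frac{(b-a)^2}{2}=\int_a^bs\,ds=\E[\tau_R\one\{\tau_R=T_j\}].
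\]
Remove the conditioning and sum over $j$. The events $\{\tau_R=T_j\}$ are almost surely disjoint, which gives the result.\qed
\end{proof}

We define the constant
\[
c\coloneqq\frac{1-t+(2t-1)v_1}{t}.
\]
Note that $c=1$ when $t=1/2$, and $c=\frac{1-t}{t}+\Oh(v_1)$ in general.

\begin{proposition}\label{prop:key}
For every detector and every $i\in W$,
\[
\sum_{j\in M}v_j(\rho_j-\rho_i)\leq c\Big(\sum_{j\in M}v_j(v_i-v_j)+\frac{v_i^2}{2}\Big).
\]
\end{proposition}
\begin{proof}
The left side is linear in the law of the detector, so we may take the detector to be deterministic. By \eqref{eq:member}, a non-empty set $R$ is disjoint from $C$ exactly when all its members arrive after $\tau_R$, up to a null event. Their arrival times are independent of $\tau_R$. Hence
\begin{equation}\label{eq:excluded}
p_j=\E[\tau_{\{j\}}],\qquad\Prob(i\notin C,\ j\notin C)=\E[(1-\tau_{\{i,j\}})^2]\quad(j\neq i),
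\end{equation}
where the first identity also holds for $j=i$.

We first bound $p_iq$, where $q\coloneqq1-p_i$. By \Cref{lem:removal} with $R=\emptyset$,
\[
t\leq\E[S]=\E[\tau_\emptyset]+\sum_jv_j\,\E[\tau_{\{j\}}-\tau_\emptyset]\leq(1+v_1)\E[\tau_\emptyset]\leq(1+v_1)p_i.
\]
So $t-p_i\leq tv_1$. The concave function $p(1-p)$ lies below its tangent at $t$, which gives
\begin{equation}\label{eq:pq}
p_iq\leq t(1-t)+(2t-1)(t-p_i)\leq ct^2.
\end{equation}

Next, let $d_j\coloneqq\E[\tau_{\{i,j\}}-\tau_{\{i\}}]\geq0$. \Cref{lem:removal} with $R=\{i\}$ gives $\sum_{j\neq i}d_j\leq p_i$. By \eqref{eq:excluded} and Jensen's inequality,
\[
\Prob(j\in C,\ i\notin C)=q-\E[(1-\tau_{\{i,j\}})^2]\leq q-(q-d_j)^2\leq p_iq+2qd_j.
\]
We now use \Cref{lem:swap}, $S\geq t$, and $v_j(v_i-v_j)\leq v_i^2/4$:
\begin{align*}
\sum_{j\in M}v_j(\rho_j-\rho_i)&\leq\frac1{t^2}\sum_{j\in M}v_j(v_i-v_j)(p_iq+2qd_j)\\
&\leq\frac{p_iq}{t^2}\Big(\sum_{j\in M}v_j(v_i-v_j)+\frac{v_i^2}{2}\Big).
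\end{align*}
The claim follows from \eqref{eq:pq}.\qed
\end{proof}

The main theorem of this section involves two statistics of the stakes:
\[
\Gamma\coloneqq\sum_{i\in W}\sum_{j\in M}v_iv_j(v_i-v_j),\qquad\Delta\coloneqq\sum_{j\in M}v_j(v_w-v_j).
\]

\begin{theorem}\label{thm:instance}
Under uniform arrivals, for all stakes, all $w$ and all detectors,
\[
A-\Phi\leq c\Big(\Gamma+\frac12\sum_{i\in W}v_i^3\Big),\qquad\mu\leq c\Big(\Delta+\frac{v_w^2}{2}\Big)\leq\frac{c}{4w-2}.
\]
\end{theorem}
\begin{proof}
For the first bound, multiply \Cref{prop:key} by $v_i$, sum over $i\in W$, and use \eqref{eq:pairs}. For the second, note that $\rho_i\leq1-\mu$ for every $i\in W$. Hence
\[
1=\sum_{i\in W}v_i\rho_i+(1-A)\rho_w+\sum_{j\in M}v_j(\rho_j-\rho_w)\leq1-\mu+\sum_{j\in M}v_j(\rho_j-\rho_w),
\]
and \Cref{prop:key} with $i=w$ applies. Finally, $\Delta\leq v_w(1-A)\leq v_w(1-wv_w)$, and $x-(w-\frac12)x^2\leq1/(4w-2)$ for all real $x$.\qed
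\end{proof}
Thus the bound on the margin is governed by the \emph{smallest} whale. For $t=1/2$, it does not depend on how the rest of the whales' stake is divided.

\section{Optimal detectors}\label{sec:optimal}
We now turn to constructions, still under uniform arrivals. We first show that a positive margin needs neither equal whales nor a large population.

\begin{proposition}\label{prop:strict}
If $v_1\leq1-t$ and $v_w>v_n$, there is a detector under which every whale $i$ has
\[
L_i=\frac1n\sum_{j\in M}\frac{v_j(v_w-v_j)}{1-v_j}>0.
\]
\end{proposition}
\begin{proof}
Draw $m\in[n+1]$ with $\Prob(m\leq j)=1-(v_j\vee v_w)$ for $j\in[n]$, which is non-decreasing in $j$. Let the safe sets be $[n]$ and $[n]-j$ for all $j\geq m$. This is a detector. Validator $j$ is excluded exactly when it arrives last and $m\leq j$, which has probability $q_j=(1-(v_j\vee v_w))/n$. At most one validator is excluded, so for $i\in W$,
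\[
L_i=\frac{q_i}{1-v_i}-\sum_j\frac{q_jv_j}{1-v_j}=\frac1n\Big(1-A-\sum_{j\in M}v_j\frac{1-v_w}{1-v_j}\Big).
\]
Substituting $1-A=\sum_{j\in M}v_j$ gives the formula.\qed
\end{proof}

This margin vanishes as $n$ grows. To match \Cref{thm:instance}, we use an exact formula for the loss. For non-empty $D$, let $h(D)\coloneqq\Prob(D\text{ is safe})/v(D)$. For $i\neq j$, let $Z_s$ contain each validator other than $i$ and $j$ independently with probability $s$, and define
\[
F_{ij}\coloneqq\int_0^1\E\left[s\,\frac{h(Z_s+j)-h(Z_s+i)}{v(Z_s)+v_i+v_j}\right]ds.
\]
Note that $F_{ji}=-F_{ij}$.

\begin{lemma}\label{lem:flow}
For every detector and every $i$, we have $L_i=\sum_{j\neq i}v_jF_{ij}$.
\end{lemma}
\begin{proof}
Let $g(D)\coloneqq\one\{i\in D\}/v(D)$, so that $L_i=\E[g([n])-g(C)]$. Add the excluded validators to $C$ in order of arrival. By \eqref{eq:member},
\[
g([n])-g(C)=\sum_j\one\{B_j\text{ safe}\}\big(g(B_j+j)-g(B_j)\big).
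\]
The difference for $j=i$ is $1/v(B_i+i)$, which we multiply by $\sum_{j\in B_i}v_j/v(B_i)=1$. The right side then becomes
\[
\sum_{j\neq i}v_j\left(\frac{\one\{j\in B_i,\ B_i\text{ safe}\}}{v(B_i)\,v(B_i+i)}-\frac{\one\{i\in B_j,\ B_j\text{ safe}\}}{v(B_j)\,v(B_j+j)}\right),
\]
where a fraction with zero numerator is read as $0$. Given $T_i=s$, the event $j\in B_i$ has probability $s$, and on this event $B_i$ is distributed as $Z_s+j$. The same holds with $i$ and $j$ exchanged. So the bracket has expectation $F_{ij}$.\qed
\end{proof}

Our detectors give each validator a score and impose a slightly randomised quota on the total score.

\begin{definition}[Score detector]
Suppose that $\delta\coloneqq v_1^{1/5}\leq(1-t)/3$. Let $2v_1\geq u_1\geq\dots\geq u_n\geq0$ with $\sum_iu_i=1$. Draw $\theta$ uniformly from $[t+\delta,t+2\delta]$, and call $D$ safe if $v(D)\geq t$ and $u(D)\geq\theta$.
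\end{definition}
Properties (D1)--(D3) are immediate. Let $\zeta\coloneqq e^{-1/(4\delta)}$, and note that $\zeta=\Oh(\delta v_1^2)$.

\begin{lemma}\label{lem:score}
For a score detector and $i<j$,
\[
F_{ij}=\Big(\frac{1-t}{t}+\Oh(\delta)\Big)(v_i-v_j)-\Big(\frac1t+\Oh(\delta)\Big)(u_i-u_j)+\Oh(\zeta).
\]
\end{lemma}
\begin{proof}
Fix $s$, and write $z=v(Z_s)$ and $y=u(Z_s)$. Both means are within $4v_1\leq\delta^2/2$ of $s$. Hoeffding's inequality~\cite{hoeffding} states that a sum of independent variables with values in $[0,a_m]$ deviates from its mean by $\lambda$ or more with probability at most $2\exp(-2\lambda^2/\sum_ma_m^2)$. Here $\sum_mv_m^2$ and $\sum_mu_m^2$ are at most $2\delta^5$. Taking $\lambda=\delta^2/2$, the event
\[
\mathcal{G}_s\coloneqq\{|z-s|\leq\delta^2,\ |y-s|\leq\delta^2\}
\]
has probability at least $1-4\zeta$. By (D1), the expression inside the expectation defining $F_{ij}$ is at most $1/t^2$ in absolute value. So the complement of $\mathcal{G}_s$ contributes $\Oh(\zeta)$.

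We now work on $\mathcal{G}_s$. For $m\in\{i,j\}$, the numbers $z+v_m$, $y+u_m$ and $z+v_i+v_j$ are within $2\delta^2$ of $s$. Let $G$ be the distribution function of $\theta$. If $G(y+u_m)>0$, then $z+v_m\geq t+\delta-4\delta^2\geq t$, because $\delta\leq1/6$. Hence $h(Z_s+m)=G(y+u_m)/(z+v_m)$, and the expression equals $I_1-I_2$, where
\[
I_1=\frac{s\,(v_i-v_j)\,G(y+u_j)}{(z+v_i+v_j)(z+v_i)(z+v_j)},\qquad I_2=\frac{s\,\big(G(y+u_i)-G(y+u_j)\big)}{(z+v_i+v_j)(z+v_i)}.
\]

The term $I_1$ vanishes for $s<t$ and is $\Oh(v_i-v_j)$ for $t\leq s\leq t+3\delta$. For larger $s$, it equals $(1+\Oh(\delta^2))(v_i-v_j)/s^2$. Since $\int_t^1s^{-2}ds=(1-t)/t$ and $\Prob(\mathcal{G}_s)=1-\Oh(\delta)$, it contributes the first term of the claim.

The function $G$ has slope $1/\delta$ on $J=[t+\delta,t+2\delta]$ and is constant on each side of $J$. If $s$ is within $2\delta^2$ of an endpoint of $J$, then $I_2=\Oh((u_i-u_j)/\delta)$. These $s$ have total length $8\delta^2$. The remaining $s\in J$ have length $\delta-4\delta^2$, and for them $I_2=(1+\Oh(\delta))(u_i-u_j)/(t\delta)$. For all other $s$, $I_2=0$. Integrating gives the second term.\qed
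\end{proof}

The first term in \Cref{lem:score} is the concavity effect found in~\cite{jiang}. The second is the advantage of a higher score, which makes a validator harder to leave out. To maximise the joint loss, we remove this advantage. To maximise the margin, we give the larger whales just enough of it that all whales lose equally.

\begin{theorem}\label{thm:optimal}
Let arrivals be uniform and $v_1\leq((1-t)/3)^5$. For all such stakes and all $w$, the maxima over all detectors satisfy
\begin{align}
\max\,(A-\Phi)&=\frac{1-t}{t}\,\Gamma+\Oh\Big(v_1^{1/5}\sum_{i\in W}v_i^2\Big),\label{eq:joint}\\
\max\,\mu&=\frac{1-t}{t}\,\Delta+\Oh\big(v_1^{6/5}\big).\label{eq:margin}
\end{align}
Within these errors, a size detector attains \eqref{eq:joint} and a score detector attains \eqref{eq:margin}.
\end{theorem}
\begin{proof}
We have $\Gamma\leq\sum_{i\in W}v_i^2$, $\Delta\leq v_1$ and $c=\frac{1-t}{t}+\Oh(v_1)$. So both upper bounds follow from \Cref{thm:instance}.

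For \eqref{eq:joint}, take $u_i=1/n\leq v_1$. By \Cref{lem:flow}, antisymmetry and \Cref{lem:score},
\[
A-\Phi=\sum_{i\in W}\sum_{j\in M}v_iv_jF_{ij}=\Big(\frac{1-t}{t}+\Oh(\delta)\Big)\Gamma+\Oh(\zeta).
\]
This detector is a mixture of the size detectors with $k=\lceil\theta n\rceil$, and one of them does at least as well as the mixture.

For \eqref{eq:margin}, let $e_i\coloneqq v_i-(v_i\wedge v_w)$ and take
\[
u_i\coloneqq(1-t)e_i+\frac1n\Big(1-(1-t)\sum_je_j\Big).
\]
These scores are positive and non-increasing, they sum to $1$, and $u_1\leq v_1+1/n\leq2v_1$. \Cref{lem:score} and antisymmetry give, for all $i\neq j$,
\[
F_{ij}=\frac{1-t}{t}\big((v_i\wedge v_w)-(v_j\wedge v_w)\big)+\Oh(\delta v_1).
\]
By \Cref{lem:flow}, every $i\in W$ has $L_i=\frac{1-t}{t}\Delta+\Oh(\delta v_1)$.\qed
\end{proof}

\begin{remark}
Suppose that the minnows hold a constant share of the stake and that each is at most half the size of the smallest whale. Then the error in \eqref{eq:joint} is of lower order than the main term as $v_1\to0$. The same holds for \eqref{eq:margin} if, in addition, $v_1/v_w$ is bounded.
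\end{remark}

\begin{remark}
With equal scores, \Cref{lem:flow,lem:score} give $L_i=\frac{1-t}{t}\big(v_i-\sum_jv_j^2\big)+\Oh(\delta v_1)$. So the detector that we use for the joint loss can reward whales whose stake is below $\sum_jv_j^2$. This is why we use different scores for the margin.
\end{remark}

\begin{corollary}\label{cor:w}
For $t=1/2$ and uniform arrivals, the supremum of $\mu$ over all $n$, stakes and detectors is $(1+o(1))/(4w)$ as $w\to\infty$. Size detectors attain this asymptotic value with equal whales that jointly hold more than half of the stake.
\end{corollary}
\begin{proof}
\Cref{thm:instance} gives the upper bound. Take $w$ whales of stake $\alpha=1/(2w-1)$ and $w(w-1)$ minnows of stake $\alpha/w$. Then $A>1/2$, $\Gamma=A\Delta$ and $\Delta=(1+o(1))/(4w)$. Under a size detector, symmetry gives $\mu=(A-\Phi)/A$. Now apply \eqref{eq:joint}, whose error is $\Oh(w^{-6/5})$.\qed
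\end{proof}

\section{Numerical implications}\label{sec:numerical}
The whales can deny the attack its voting power only if $A>1-t$. We call such a set $W$ \emph{blocking}. The smallest blocking $w$ is the Nakamoto coefficient at threshold $1-t$, and for this $w$ every whale is needed. Enlarging $W$ cannot increase $\mu$.

\Cref{thm:instance} gives $\mu\leq c\,v_w(1-A+v_w/2)$, which we evaluate in \Cref{tab:margin} on the ten largest stakes listed in~\cite[Table~1]{jiang}. For Ethereum, $v_1=0.223$. For Solana, $v_1=0.0323$ and the ten largest validators hold $22.51\%$ in total, so a blocking set has $v_w\leq v_{10}$. The bounds hold however the remaining stake is divided among smaller validators. Neither chain meets the smallness condition of \Cref{thm:optimal}, so we do not claim that they are attained.

\begin{table}[htbp]
\centering
\setlength{\tabcolsep}{7pt}
\begin{tabular}{l c c c c c}
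 & $t$ & $w$ & $v_w$ & $1-A$ & bound on $\mu$\\
\hline
Ethereum & $1/2$ & $7$ & $0.027$ & $0.495$ & $1.4\%$\\
Ethereum & $2/3$ & $3$ & $0.052$ & $0.642$ & $2.2\%$\\
Solana & $1/2$ & $>10$ & $\leq0.0139$ & $<1/2$ & $0.71\%$\\
Solana & $2/3$ & $>10$ & $\leq0.0139$ & $<2/3$ & $0.49\%$
\end{tabular}
\caption{Upper bounds on the deterrence margin of a blocking set of whales, valid for every detector under uniform arrivals.}
\label{tab:margin}
\end{table}

\section{Discussion and implications}\label{sec:discussion}
The effect found in~\cite{jiang} extends to unequal whales and small populations once the detector can be chosen, but its size is limited. Suppose that censoring also multiplies the total reward, for instance through extractable value. By \Cref{thm:cap}, an increase of more than $1/8$ for $t=1/2$, or $1/24$ for $t=2/3$, makes the attack profitable for the whales as a group under every detector. For $t=1/2$ and uniform arrivals, an increase of more than $1/(4w-3)$ makes it profitable for at least one of the $w$ whales. As in~\cite{jiang}, these statements compare expected rewards before the arrival order is drawn. They do not describe an equilibrium of the game after the call has been posted.

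\paragraph{Opposition from smaller validators.}
Our bounds concern the largest validators, and other validators can lose more. For $t=1/2$, $k=1$, uniform arrivals and stakes $(\frac12,\frac12-\gamma,\gamma)$, we have $\rho_2=\frac16\big(4+\frac1{1-\gamma}\big)$, so $L_2\to1/6$ as $\gamma\to0$. The best margin for a blocking set that omits some of the largest validators remains open.

\paragraph{Few whales and non-uniform arrivals.}
The supremum of the margin is known exactly for $w=1$, and asymptotically for $t=1/2$ and large $w$. We do not know it for any fixed $w\geq2$. We also do not know whether the decay in $w$ persists under all admissible arrivals, since \Cref{lem:swap,lem:removal} use uniformity.

\end{document}
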